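\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Proof for Gradient-based\\ Discrete Sampling with Cyclical Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based discrete samplers can be run with step sizes and balancing parameters that vary in cycles. The main theorem of Pynadath, Bhattacharya, Hariharan and Zhang (2024) states that the resulting chain converges at an explicit geometric rate and satisfies a central limit theorem. Its proof estimates the proposal, its normalizing constants and the acceptance probability separately, and ends with a weaker rate than the one stated. We prove the stated rate from a single estimate: by Taylor's formula, the proposal is the target reweighted by a factor lying between an explicit $\delta$ and $1$. It therefore dominates $\delta$ times the target, and the Metropolis--Hastings step preserves this property. The argument needs no concavity, and every step of the cycle contributes to the rate. A short computation with characteristic functions gives the central limit theorem, with positive variance for every nonconstant function.
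\end{abstract}

\section{Introduction}

Many distributions on discrete spaces have an energy that extends smoothly to $\mathbb{R}^d$, and the gradient of this extension can guide a Markov chain \citep{grathwohl2021,zhang2022}. The Automatic Cyclical Sampler (ACS) of \citet{pynadath2024} runs such a chain with periodic parameters, so that long and short moves alternate. The main theorem of that paper (Theorem~5.5 in the NeurIPS version, whose numbering we use) bounds the total variation error after $n$ cycles by $(1-\epsilon)^n$ for an explicit $\epsilon$. It also asserts that sample averages are asymptotically normal.

On a finite space it is easy to obtain some geometric rate, so the content of the theorem lies in the value of $\epsilon$. The original proof bounds the normalizing constant of the proposal from both sides, uses this to bound the acceptance probability, and multiplies by a separate bound on the proposal. This pays twice for a long jump, whereas the stated $\epsilon$ pays once. A later, shorter analysis of a closely related chain \citep{li2026} pays once, but loses in other terms and also falls short of $\epsilon$.

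In this paper, we compare the proposal with the target itself and obtain the theorem from that comparison. We make three contributions.
\begin{itemize}
\item We prove the convergence bound with its stated constant by bounding one explicit function. No estimate of an acceptance probability or of a ratio of normalizing constants is needed.
\item At no extra cost, the proof gives a rate that is a product over the whole cycle, and it applies to energies that are not concave.
\item We prove the central limit theorem directly, including positivity of the variance. The whole paper relies only on calculus and L\'evy's continuity theorem.
\end{itemize}

\section{Related Work}

\paragraph{Gradient-based Discrete Sampling}
The proposal of ACS descends from the informed proposals of \citet{zanella2020}, their gradient approximation by \citet{grathwohl2021}, and the discrete Langevin proposal of \citet{zhang2022}. Minorization arguments like that of \citet{pynadath2024} have since been given for parallel tempering \citep{liang2025} and entropy-guided sampling \citep{mohanty2025}. Rewriting the proposal by Taylor's formula is not our idea. \citet{zhang2022} do it for quadratic energies, and \citet[Appendix~C.1]{pynadath2024} do it in general, with the same bounds on the remainder as ours, in order to control normalizing constants.

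The closest work is \citet[Lemma~1 and Theorem~2]{li2026}. They minorize a discrete Langevin chain by a multiple of the target, without concavity or a step size restriction. Their family of chains contains the ACS chain with a constant step size and balancing parameter $1/2$. Our argument differs in two ways. (1) They reach the target by way of a uniform lower bound on the proposal probabilities. We omit this intermediate comparison, so the gradient term of the proposal cancels part of the energy and need not be estimated alongside it. (2) Their constant is strictly smaller than $\epsilon$, so their result does not give the ACS theorem even in this special case (Appendix~\ref{app:compare}). The cancellation recovers $\epsilon$ for every schedule that the theorem allows.

\paragraph{Convergence of Markov Chains}
It is classical that a Metropolis--Hastings chain converges geometrically when its proposal dominates a multiple of the target. See \citet{mengersen1996} for independent proposals, \citet{holden1998} for state-dependent ones, and \citet[Theorem~2]{holden2009} for a product bound when proposals vary in time. What we add is that the ACS proposal satisfies this \emph{strong Doeblin condition} with the required constant. We reprove the classical steps, which take a few lines. For asymptotic normality, \citet{pynadath2024} quote \citet[Corollary~5]{jones2004}. Our direct proof combines standard devices: the Fourier operator of \citet{nagaev1957}, the Poisson equation as used by \citet{gordin1978}, and a perturbed test function in the manner of \citet{papanicolaou1977}.

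\section{Preliminaries}

\subsection{Problem Definition}
Let $\Theta\subset\mathbb{R}^d$ be a finite set with at least two points, with Euclidean diameter $D$ and convex hull $\conv(\Theta)$. For a differentiable energy $U:\mathbb{R}^d\to\mathbb{R}$, the target is
\[
\pi(x)=\frac{1}{Z}\,e^{U(x)},\qquad x\in\Theta .
\]
We write $\pi(f)=\sum_x\pi(x)f(x)$ and $\|\mu-\nu\|_{TV}=\max_{A\subset\Theta}|\mu(A)-\nu(A)|$. Inequalities between measures are meant pointwise.

\subsection{The Cyclical Sampler}
Given a step size $\alpha>0$ and a balancing parameter $\beta\in[1/2,1)$, the sampler at $x$ proposes $y\in\Theta$ with probability
\begin{equation}\label{eq:Q}
Q(x,y)\;\propto\;\exp\Big\{\beta\,\nabla U(x)^{\top}(y-x)-\frac{\|y-x\|^2}{2\alpha}\Big\}.
\end{equation}
It moves to $y$ with probability $\min\{1,\pi(y)Q(y,x)/(\pi(x)Q(x,y))\}$ and otherwise stays at $x$. Its transition matrix $P$ therefore satisfies
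\begin{equation}\label{eq:MH}
\frac{P(x,y)}{\pi(y)}\;\ge\;\min\Big\{\frac{Q(x,y)}{\pi(y)},\,\frac{Q(y,x)}{\pi(x)}\Big\}
\qquad\text{for all }x,y\in\Theta,
\end{equation}
with equality when $x\ne y$. The right side is symmetric in $x$ and $y$, so $P$ is reversible and $\pi P=\pi$.

A schedule consists of pairs $(\alpha_1,\beta_1),\dots,(\alpha_s,\beta_s)$ as above, with transition matrices $P_1,\dots,P_s$. One cycle has transition matrix $\hat P=P_1\cdots P_s$.

\section{Comparing the Proposal with the Target}

\subsection{Motivating Example: Two States}
Take $\Theta=\{0,D\}$ and $U(x)=-\frac m2(x-D/2)^2$, and suppose that $\kappa=\frac1{2\alpha}-\frac{\beta m}{2}$ is nonnegative. The target is uniform, the other state is proposed with probability $q=1/(1+e^{\kappa D^2})$, and every proposal is accepted. The total variation error after $n$ steps is $\frac12(1-2q)^n$, so any bound $(1-\epsilon)^n$ must have $\epsilon\le 2q\le 2e^{-\kappa D^2}$.

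Thus the factor $e^{-\kappa D^2}$ is unavoidable, and here it comes entirely from the proposal. Inequality~\eqref{eq:MH} shows how to avoid paying it again at the acceptance step: a lower bound on $Q(x,y)/\pi(y)$ over all pairs passes to $P$ unchanged.

\subsection{The Proposal as a Reweighted Target}
To compute this ratio, define
\begin{align*}
R_x(y)&=\frac{\|y-x\|^2}{2\alpha}+\beta\big[U(y)-U(x)-\nabla U(x)^{\top}(y-x)\big],\\
H_x(y)&=R_x(y)+(1-\beta)\big[U(y)-\min\nolimits_\Theta U\big].
\end{align*}
Then $U(y)-H_x(y)$ equals the exponent in~\eqref{eq:Q} plus $\beta U(x)+(1-\beta)\min_\Theta U$, and the added term does not depend on $y$. Hence
\begin{equation}\label{eq:tilt}
\frac{Q(x,y)}{\pi(y)}=\frac{e^{-H_x(y)}}{\pi(e^{-H_x})}.
\end{equation}
It remains only to bound $H_x$.

\section{Theoretical Analysis}

We work under two assumptions.

\begin{assumption}\label{as:smooth}
The energy $U$ is twice continuously differentiable on $\mathbb{R}^d$, and $\nabla U$ is $M$-Lipschitz.
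\end{assumption}

\begin{assumption}\label{as:curv}
For a real number $m$, we have $\nabla^2U\preceq -mI$ on $\conv(\Theta)$.
\end{assumption}

\citet{pynadath2024} assume that $U$ is strongly concave near each point, and their $m>0$ is a strong concavity constant on $\conv(\Theta)$. (One exists because the least eigenvalue of $-\nabla^2U$ is then positive and continuous on this compact set.) Their setting is thus contained in the case $m>0$. We never use the sign of $m$, and Assumption~\ref{as:smooth} alone permits $m=-M$.

Let $a\in\argmin_{x\in\Theta}\|\nabla U(x)\|$ and $G=\|\nabla U(a)\|+MD$. Their constant and ours are, respectively,
\begin{align*}
\epsilon_{\beta,\alpha}&=\exp\Big\{-\Big(\frac1{2\alpha}+\beta M-\frac{\beta m}{2}\Big)D^2-\|\nabla U(a)\|\,D\Big\},\\
\delta_{\beta,\alpha}&=\exp\Big\{-\Big(\frac1{2\alpha}-\frac{\beta m}{2}\Big)D^2-(1-\beta)\,GD\Big\}.
\end{align*}
Since $\beta\ge1/2$,
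\begin{equation}\label{eq:better}
\log\big(\delta_{\beta,\alpha}/\epsilon_{\beta,\alpha}\big)=(2\beta-1)MD^2+\beta\,\|\nabla U(a)\|\,D\;\ge\;0 .
\end{equation}

\paragraph{Fixed Step Size and Balancing Parameter}
The following lemma is the only estimate about the sampler that we need.

\begin{lemma}\label{lem:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:curv}, if $\alpha\beta M\le1$, then $P(x,y)\ge\delta_{\beta,\alpha}\,\pi(y)$ for all $x,y\in\Theta$.
\end{lemma}

The proof, in Appendix~\ref{app:lemma}, checks that $\delta_{\beta,\alpha}\le e^{-H_x}\le1$.

\paragraph{Cyclical Step Size and Balancing Parameter}
Every step of a cycle is minorized by the same measure $\pi$, and every step preserves $\pi$. The gains from successive steps therefore multiply.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:curv} hold and that $\alpha_j\beta_jM\le1$ for $j=1,\dots,s$. Put $\rho=\prod_{j=1}^s(1-\delta_{\beta_j,\alpha_j})$.
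\begin{enumerate}
\item[i.] For all $x\in\Theta$ and $n\ge1$,
\[
\|\hat P^n(x,\cdot)-\pi\|_{TV}\;\le\;\rho^n\;\le\;(1-\epsilon_{\beta_s,\alpha_s})^n .
\]
\item[ii.] Let $f:\Theta\to\mathbb{R}$, and let $X_1,X_2,\dots$ be a chain with transition matrix $\hat P$ and any initial law. Then
\[
\sqrt n\,\Big(\frac1n\sum_{k=1}^nf(X_k)-\pi(f)\Big)\xrightarrow{d}N(0,\sigma^2),
\]
where $\sigma^2>0$ unless $f$ is constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that a probability measure $\mu$ satisfies $\mu\ge(1-r)\pi$. Then $\mu=(1-r)\pi+\nu$, where $\nu\ge0$ has total mass $r$. By $\pi P_j=\pi$ and Lemma~\ref{lem:main},
\[
\mu P_j=(1-r)\pi+\nu P_j\;\ge\;\big(1-r(1-\delta_{\beta_j,\alpha_j})\big)\pi .
\]
Starting from the point mass at $x$ with $r=1$, we obtain $\hat P^n(x,\cdot)\ge(1-\rho^n)\pi$ after $n$ cycles. So $\pi(A)-\hat P^n(x,A)\le\rho^n$ for every $A\subset\Theta$, and taking complements bounds the opposite difference. By~\eqref{eq:better}, $\rho\le1-\delta_{\beta_s,\alpha_s}\le1-\epsilon_{\beta_s,\alpha_s}$. This proves~(i). The case $n=1$ also shows that all entries of $\hat P$ are positive, so Proposition~\ref{prop:clt} gives~(ii).
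\end{proof}

Theorem~\ref{thm:main} contains Theorem~5.5 of \citet{pynadath2024}, and the case $s=1$ contains their Theorem~5.4. Those statements claim a positive variance for every $f$. Constant functions must be excepted, since their centered averages are identically zero.

\section{Conclusion and Limitations}

The convergence theorem for ACS follows from one fact: the proposal is a bounded reweighting of the target. This fact gives the stated rate, improves it to a product over the cycle, and makes concavity unnecessary.

Like the original constant, ours is exponentially small in $D^2$. The two-state example shows that this cannot be avoided in general, but the bound may be very pessimistic on a high-dimensional lattice, where the chain can travel by short moves. As in the original theorem, the schedule is fixed in advance, and we do not analyze the procedure that tunes it.

\appendix

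\section{Theoretical Results}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

\begin{proof}
By Taylor's formula, for some $\xi$ on the segment from $x$ to $y$,
\begin{equation}\label{eq:taylor}
R_x(y)=\tfrac12\,(y-x)^{\top}\big(\alpha^{-1}I+\beta\,\nabla^2U(\xi)\big)(y-x).
\end{equation}
The eigenvalues of this matrix lie between $\alpha^{-1}-\beta M\ge0$ and $\alpha^{-1}-\beta m$. Also, $\conv(\Theta)$ lies in the closed ball of radius $D$ about $a$, so $\|\nabla U\|\le G$ on $\conv(\Theta)$. These two facts give
\[
0\le R_x(y)\le\Big(\frac1{2\alpha}-\frac{\beta m}2\Big)D^2
\qquad\text{and}\qquad
0\le U(y)-\min\nolimits_\Theta U\le GD .
\]
Hence $\delta_{\beta,\alpha}\le e^{-H_x}\le1$ on $\Theta$. By~\eqref{eq:tilt}, $Q(x,y)/\pi(y)\ge\delta_{\beta,\alpha}$ for all $x,y$. By~\eqref{eq:MH}, the same holds for $P$.
\end{proof}

\subsection{The Central Limit Theorem}

The next fact is classical. We include a proof to keep the paper self-contained.

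\begin{proposition}\label{prop:clt}
Let $K$ be a transition matrix on $\Theta$ with positive entries. Suppose that, for some $\rho<1$, we have $\|K^n(x,\cdot)-\pi\|_{TV}\le\rho^n$ for all $x$ and all $n\ge1$. Then statement~(ii) of Theorem~\ref{thm:main} holds with $K$ in place of $\hat P$.
\end{proposition}

\begin{proof}
We may assume $\pi(f)=0$. For any function $h$, the series $g=\sum_{k\ge0}(K^kh-\pi(h))$ converges and solves $g-Kg=h-\pi(h)$. So we can define $u$, $v$, $\sigma^2$ and $w$, in this order, such that
\[
u-Ku=f,\qquad v=K(u^2)-(Ku)^2,\qquad\sigma^2=\pi(v),\qquad w-Kw=v-\sigma^2 .
\]
Here $v(x)\ge0$ is the variance of $u$ under $K(x,\cdot)$, a law with full support. If $\sigma^2=0$, then $u$ is constant and $f=0$.

For real $t$, put $\varphi_t=\exp(\mathrm{i}tu-t^2w/2)$ and $T_th=e^{\mathrm{i}tf}Kh$. As $t\to0$, uniformly on the finite set $\Theta$,
\begin{align*}
K\varphi_t&=1+\mathrm{i}t\,Ku-\tfrac{t^2}{2}\big(K(u^2)+Kw\big)+O(|t|^3)\\
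&=\exp\big\{\mathrm{i}t\,Ku-\tfrac{t^2}{2}(v+Kw)\big\}+O(|t|^3).
\end{align*}
Since $f+Ku=u$ and $v+Kw=w+\sigma^2$, it follows that
\[
T_t\varphi_t=e^{-\sigma^2t^2/2}\,\varphi_t+O(|t|^3).
\]
Neither $T_t$ nor multiplication by $e^{-\sigma^2t^2/2}$ increases the supremum norm, so over $n$ iterations the errors at most add. Using the Markov property and $\varphi_t=1+O(|t|)$, we get
\[
\mathbb{E}\Big[e^{\mathrm{i}t\sum_{k=1}^nf(X_k)}\;\Big|\;X_1=x\Big]
=(T_t^n1)(x)=e^{-n\sigma^2t^2/2}+O\big(|t|+n|t|^3\big),
\]
with a constant independent of $n$ and $x$. Take $t=\tau/\sqrt n$ for fixed $\tau\in\mathbb{R}$ and average over $X_1$. The characteristic function of $n^{-1/2}\sum_{k=1}^nf(X_k)$ at $\tau$ tends to $e^{-\sigma^2\tau^2/2}$, and L\'evy's continuity theorem completes the proof.
\end{proof}

\section{Additional Remarks and Comparisons}\label{app:compare}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

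\paragraph{Arbitrary Step Sizes}
Write $z_+=\max(z,0)$. For any $\alpha>0$, formula~\eqref{eq:taylor} confines $R_x$ to an interval of length
\[
\tfrac12\big[(\alpha^{-1}-\beta m)_++(\beta M-\alpha^{-1})_+\big]D^2 .
\]
Adding a constant to $H_x$ does not change~\eqref{eq:tilt}. So if this length replaces $(\frac1{2\alpha}-\frac{\beta m}2)D^2$ in the definition of $\delta_{\beta,\alpha}$, then Lemma~\ref{lem:main}, the bound $\rho^n$ and the central limit theorem hold for all step sizes.

\paragraph{The Constant of Li and Zhang}
With their continuous intermediate step switched off, the chain of \citet{li2026} is $P$ with $\beta=1/2$, and their constant is $\exp\{-\frac{D^2}{2\alpha}-\frac32GD\}$. This equals $\epsilon_{1/2,\alpha}$ multiplied by $\exp\{-(M+\frac m4)D^2-\frac12\|\nabla U(a)\|D\}$. Under their hypotheses, the preceding paragraph with $m=-M$ gives a constant of at least $\exp\{-\frac{D^2}{2\alpha}-GD\}$.

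\paragraph{The Original Proof}
The computation in \citet[Appendix~C.1]{pynadath2024} ends with $1/\alpha$ in the exponent, where their statements have $1/(2\alpha)$. It also equates the Metropolis--Hastings ratio with the ratio of the two normalizing constants of the proposal. This omits the factor
\[
\exp\big\{U(y)-U(x)-\beta\,(\nabla U(x)+\nabla U(y))^{\top}(y-x)\big\},
\]
which equals $1$ for quadratic $U$ and $\beta=1/2$, but not in general. Theorem~\ref{thm:main} shows that the rate they state is nevertheless correct.

\end{document}
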